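# When Does the Symmetry Correction Matter in GFlowNets?

Claude

*Autonomous unpublished manuscript*

## Abstract

A GFlowNet that ignores equivalent actions samples each graph with its reward divided by its number of automorphisms. We ask how far this can move the sampling distribution when editing one edge changes the reward by a factor of at most $L$. For connected graphs with $n$ nodes and maximum degree $\Delta\ge3$, we prove that the worst-case total variation bias is $\Theta(\min\{1,L^{4\Delta-6}/n^{\Delta-2}\})$. At valence four, the threshold is therefore $L=n^{1/5}$. We also find the exact order of the bias that remains after correcting for all symmetries below a fixed size. These local corrections raise the threshold toward $n^{1/4}$ and never reach it. Without a degree bound, the threshold is sharp and lies at $n/(2\log n)$.

## 1 Introduction

Generative Flow Networks (GFlowNets) build an object step by step and are trained to output it with probability proportional to a reward (Bengio et al., 2021). When the objects are graphs, different actions can give isomorphic results. Kim, Lee and Oh (2025) showed that overlooking this in node-by-node generation divides the reward of $G$ by $|\mathrm{Aut}(G)|$, and that multiplying the reward by this number restores the target.

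However, this formula does not say how large the error is. Most graphs have no symmetry, so for a constant reward the correction changes almost nothing. A reward concentrated on a few graphs can make it change almost everything. To our knowledge, it has not been asked how sharply a reward must vary before the correction matters.

In this paper, we measure sharpness by the *sensitivity* $L$, the largest factor by which the reward changes per edited edge, and assume nothing else about the reward. Our contributions are the following:

- Under a degree bound, we determine the worst-case bias of an uncorrected GFlowNet up to a constant factor, for every $L$.
- We do the same for a hierarchy of local corrections. Each fails completely for some reward with $L=n^{1/4}$. For $L\le n^{1/4-\varepsilon}$, a fixed level of the hierarchy suffices for all rewards.
- We locate the sharp threshold without a degree bound. In both settings, the bias can tend to one while almost every generated graph is asymmetric.

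## 2 Related Work

**Symmetry in random graphs.** Erdős and Rényi (1963) showed that almost all graphs are asymmetric. Wright (1971) found the edge counts for which the expected number of automorphisms tends to one. Bollobás (1982) and McKay and Wormald (1984) treated regular graphs and other degree sequences, and Brick, Gao and Southwell (2020) found the threshold of symmetry for bounded degree sequences. Koponen (2012) studied the uniform distribution under a maximum degree. Evnin and Krioukov (2024) found a first-order transition for unlabeled graphs weighted by edge count.

In these models, the weight of a graph depends only on its degrees. Our weights can favor chosen subgraphs and can vary by a factor $L^{\Theta(n)}$ among graphs with the same degrees. From this literature we borrow the switching method and the device of studying the edges incident to moved vertices.

**Equivalent actions in GFlowNets.** Ma et al. (2024) demonstrated the bias experimentally and proposed an approximate remedy.

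The closest work is Kim et al. (2025). They derive the exact correction, test a cheaper approximation for fragments, and observe that the benefit varies with the reward. They do not bound the distance between the corrected and uncorrected distributions. Their formula is our starting point.

## 3 Preliminaries

### 3.1 Graph Theory

Let $\mathcal G$ be the set of connected simple graphs on $[n]$ with maximum degree at most $\Delta$. We write $e(G)$ for the number of edges and $d(G,G')$ for the number of edges in exactly one of $G$ and $G'$. Logarithms are natural.

**Definition 3.1 (Local automorphisms).** For $k\ge1$, let $\mathrm{Aut}_k(G)$ be the subgroup of $\mathrm{Aut}(G)$ generated by the automorphisms that move fewer than $2k$ vertices.

The group $\mathrm{Aut}_1(G)$ is trivial. The group $\mathrm{Aut}_2(G)$ permutes *twins*, which are vertices with the same neighbors apart from each other. Its order is the product of the factorials of the twin class sizes.

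### 3.2 Generative Flow Networks

Consider node-by-node generation with permutation-equivariant policies. Suppose that trajectory balance or detailed balance holds exactly for a training reward $\tilde R$, with equivalent actions ignored. Then the isomorphism class of $G$ is sampled with probability proportional to $\tilde R(G)/|\mathrm{Aut}(G)|$ (Kim et al., 2025, Section 5).

If the number of nodes varies, we condition on its being $n$. The class of $G$ contains $n!/|\mathrm{Aut}(G)|$ members of $\mathcal G$. After a uniformly random relabeling, the output therefore has probability proportional to $\tilde R(G)$ on $\mathcal G$. This relabeling preserves total variation distances between samplers.

## 4 The Worst-Case Bias Problem

### 4.1 Problem Definition

A reward is a positive, isomorphism-invariant function $R$ on $\mathcal G$.

**Definition 4.1 (Sensitivity).** A reward has sensitivity at most $L\ge 1$ if $R(G)\le L^{d(G,G')}R(G')$ for all $G,G'\in\mathcal G$.

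This holds, for instance, if $R$ is also defined on disconnected graphs and one edge changes it by a factor of at most $L$. A reward exponent $\beta$ turns $L$ into $L^\beta$.

Scaling the reward by $|\mathrm{Aut}|$ or by $|\mathrm{Aut}_k|$ gives the distributions

$$\pi(G)=\frac{R(G)\,|\mathrm{Aut}(G)|}{W},\qquad \pi_k(G)=\frac{R(G)\,|\mathrm{Aut}_k(G)|}{W_k},$$

where $W$ and $W_k$ are normalizing constants. Thus $\pi$ is the intended target and $\pi_1$ is the uncorrected, or *vanilla*, sampler.

**Definition 4.2 (Worst-case bias).** Let $B_k(n,L)$ be the supremum of $\mathrm{TV}(\pi_k,\pi)$ over rewards of sensitivity at most $L$.

### 4.2 Properties of the Bias

The bias is controlled by the ratio $\rho=\rho(R)=W_k/W$. Let $\mathcal C$ be the set of graphs with $\mathrm{Aut}_k(G)=\mathrm{Aut}(G)$.

**Lemma 4.3.**

(a) Every reward satisfies $(1-\rho)(2-1/\rho)\le \mathrm{TV}(\pi_k,\pi)\le1-\rho$.

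(b) Let $R_0,R_1$ have sensitivity at most $L$, with $\rho(R_0)\to1$ and $\rho(R_1)\to0$ as $n\to\infty$. Then some reward of sensitivity at most $L$ has $\pi_k(\mathcal C)\to1$ and $\pi(\mathcal C)\to0$.

All proofs are in the appendices.

## 5 Sensitivity Thresholds

Our main result covers the vanilla sampler and all the local corrections.

**Theorem 5.1 (Bounded degree).** Fix $\Delta\ge3$ and $k\ge1$, and put

$$m=k(\Delta-2),\qquad \theta=\frac{L^{4m+2}}{n^m}.$$

There are constants $c,C>0$, depending only on $\Delta$ and $k$, such that for all large $n$ and all $L\ge1$,

$$c\min\{1,\theta\}\le B_k(n,L)\le C\min\{1,\theta\}.$$

If $n\to\infty$ and $\theta\to\infty$, then some reward of sensitivity at most $L$ has $\pi_k(\mathcal C)\to1$ and $\pi(\mathcal C)\to0$. In particular, $B_k(n,L)\to1$.

The threshold is $L=n^{m/(4m+2)}$:

| | Vanilla ($k=1$) | Twins ($k=2$) | $k=3$ | $k\to\infty$ |
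|---|---|---|---|---|
| $\Delta=3$ | $n^{1/6}$ | $n^{1/5}$ | $n^{3/14}$ | $n^{1/4}$ |
| $\Delta=4$ | $n^{1/5}$ | $n^{2/9}$ | $n^{3/13}$ | $n^{1/4}$ |

**Implication.** At valence four, the worst-case vanilla bias has order $L^{10}/n^2$ up to the threshold. Counting twins reduces it to order $L^{18}/n^4$. For $k=1$, the set $\mathcal C$ consists of the asymmetric graphs. Above the threshold, the sampler can thus produce almost only asymmetric graphs while the target consists almost only of symmetric ones. Seeing no symmetry in the samples does not show that the correction is unnecessary.

**Origin of the exponent.** Informally, the cheapest symmetry missed by $\mathrm{Aut}_k$ is carried by a subgraph with $m+1$ independent cycles, which occurs with probability about $n^{-m}$. Dissolving it takes $4m+2$ edits. We delete $m+1$ edges, which frees $2m+2$ valences. We absorb $2m$ of them by breaking $m$ distant edges, at three edits each. One more edit joins a valence to a distant unsaturated vertex. The last valence can stay, since the graph typically has many like it. The lower bound constructs a reward that collects a factor $L$ for each of these edits.

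Removing the degree bound changes the scale of the answer.

**Theorem 5.2 (No degree bound).** Let $\mathcal G$ be the set of all connected graphs on $[n]$, and put $\xi=n\log(1+1/L)-2\log n$. As $n\to\infty$:

(a) if $\xi\to\infty$, then $B_1(n,L)\to0$;

(b) if $\xi\le-2-\varepsilon$ for a fixed $\varepsilon>0$, then $B_1(n,L)\to1$.

**Implication.** The worst-case bias jumps from zero to one at $L=(1+o(1))\,n/(2\log n)$. A valence constraint therefore makes the correction necessary for much flatter rewards.

## 6 Discussion and Conclusion

We determined how sharp a reward must be before graph symmetry can bias a GFlowNet, and how much each local correction helps. The results concern exactly trained models on unattributed graphs. They do not cover optimization error, atom types with different valences, or fragment-based generation.

The lower bounds use designed rewards, so a particular reward above the threshold may still have small bias. Conversely, the constants are not optimized, and $n^{1/5}\le2$ for $n\le32$. The upper bound therefore gives no reason to drop the correction for small molecules.

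## A Proof of Lemma 4.3

(a) We have $\pi\ge\rho\pi_k$ pointwise, with equality on $\mathcal C$. This gives $(1-\rho)\pi_k(\mathcal C)\le\mathrm{TV}(\pi_k,\pi)\le1-\rho$. Outside $\mathcal C$ we have $|\mathrm{Aut}|-|\mathrm{Aut}_k|\ge|\mathrm{Aut}_k|$. Hence $1-\pi_k(\mathcal C)\le(W-W_k)/W_k=1/\rho-1$.

(b) Scale each $R_i$ to have $W=1$, and write $\rho_i=\rho(R_i)$. The reward $R=R_0+R_1/\sqrt{\rho_1}$ has sensitivity at most $L$. For this reward $W_k=\rho_0+\sqrt{\rho_1}\to1$ and $W\to\infty$, so $\pi(\mathcal C)\le W_k/W\to0$. The last estimate in (a), applied to $R_0$, gives $\pi_k(\mathcal C)\ge(2\rho_0-1)/W_k\to1$. ∎

## B Switching Tools

In Appendices B–D, $n$ is large and $C$ denotes a constant whose value may change between occurrences. Constants never depend on $n$, $L$ or $R$. Until Appendix D.4 we assume $\theta\le n^{1/4}$, so that

$$L^4\le n^{1-\eta},\qquad \eta=\frac1{4m+2}.\tag{1}$$

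The *free valence* of a vertex set $S$ is $\sum_{x\in S}(\Delta-\deg x)$. A vertex of degree less than $\Delta$ is *unsaturated*. The *cycle rank* of a graph is the number of edges outside a maximal spanning forest.

A *pair* is $(G,\sigma)$ with $G\in\mathcal G$ and $\sigma\in\mathrm{Aut}(G)$. Its weight is $R(G)$, and $w(\mathcal A)$ is the total weight of a set $\mathcal A$ of pairs. All pairs together have weight $W$, and those with $\sigma\in\mathrm{Aut}_k(G)$ have weight $W_k$.

We repeatedly draw arrows $(G,\sigma)\to(G',\sigma')$ from a set $\mathcal A$ to a set $\mathcal B$. Each arrow has a positive multiplicity, equal to one unless stated otherwise. Suppose the total multiplicity leaving each pair of $\mathcal A$ is at least $M_{\rm out}$, the total entering each pair of $\mathcal B$ is at most $M_{\rm in}$, and $R(G)\le\Lambda R(G')$ on every arrow. Summing over arrows gives

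$$w(\mathcal A)\le\Lambda\,\frac{M_{\rm in}}{M_{\rm out}}\,w(\mathcal B).\tag{2}$$

### B.1 Absorbing Free Valence

Put $\epsilon_0=1/(4\Delta(\Delta+1))$. Let $G\in\mathcal G$ and $S\subseteq U\subseteq[n]$, where $|U|\le\epsilon_0n$ and $S$ has free valence at least $2j$. List $2j$ units of this valence by their vertices, in nondecreasing order, as $u_1,u_1',\dots,u_j,u_j'$.

To make *$j$ insertions at $S$ avoiding $U$*, do the following for $i=1,\dots,j$. Choose an edge $ab$ of the current graph whose ends are neither in $U$ nor adjacent to $U$. If it is a bridge, name its ends so that its removal separates $a$ from $u_i$. Replace $ab$ by $u_ia$ and $u_i'b$.

**Lemma B.1 (Insertion).** There are at least $(n/2)^j$ sequences of choices. Each gives a graph in $\mathcal G$ with $j$ more edges, uses $3j$ edits, and deletes no edge meeting $U$. Given $S$ and the result, there are at most $C^{|S|}$ possibilities for $G$ and the sequence.

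*Proof.* Each step preserves simplicity, connectivity and the degree bound. Of at least $n-1$ edges, at most $\Delta(\Delta+1)|U|\le n/4$ are unavailable. To reverse the process, choose the list in at most $(\Delta+1)^{|S|}$ ways. Then choose the new neighbors in at most $\Delta^{2j}$ ways, where $2j\le\Delta|S|$. ∎

### B.2 Edges Determined by a Symmetry

**Lemma B.2 (Redundant edges).** Let $P$ be a connected graph of maximum degree at most $\Delta$. Let $\sigma\in\mathrm{Aut}(P)$ move $s$ vertices, whose free valence in $P$ is $f$, and let $O$ be a vertex orbit of $\sigma$. One can choose $J\subseteq E(P)$ so that:

(i) every component of $P-J$ meets $O$;

(ii) $2|J|+f\ge s/2$;

(iii) given $O$, $\sigma|_O$, the number $|V(P)|$, and a graph $H\supseteq P-J$ of maximum degree at most $\Delta$, there are at most $C^{|V(P)|}$ possibilities for $(P,\sigma)$.

*Proof.* Let $\ell_x$ be the orbit length of $x$, and let $q$ be the number of vertex orbits. Take a spanning tree of the quotient graph on these orbits, rooted at $O$. Represent $O$ by its least vertex. For each other orbit, working down the tree, choose a representative $x$ adjacent to the representative $p$ of its parent. Keep the edges $\sigma^i(p)\sigma^i(x)$ for $0\le i<\ell_x$. These $|V(P)|-|O|$ edges connect every vertex to $O$ and meet $q-1$ edge orbits.

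Call an edge *antipodal* if a power of $\sigma$ swaps its ends. Such an edge joins some $x$ to $\sigma^{\ell_x/2}(x)$. Let $q'$ count the non-antipodal edge orbits, and keep one edge from each of these that is not yet represented. Let $J$ consist of all edges not kept. Then (i) holds, and

$$|J|\ge(e(P)-q')-(|V(P)|-q).$$

An antipodal edge contributes $1$ to $e(P)-q'$. Any other edge $xy$ contributes $1-1/\mathrm{lcm}(\ell_x,\ell_y)$. Either contribution is at least the average of $1-1/\ell_x$ and $1-1/\ell_y$. Since $|V(P)|-q=\sum_x(1-1/\ell_x)$ and $\Delta\ge3$,

$$2|J|\ge\sum_x(\deg_Px-2)(1-1/\ell_x)\ge s/2-f.$$

For (iii), specify the shape of the rooted tree, the orbit lengths, and each vertex outside $O$ as an $H$-neighbor of its parent vertex. This determines $V(P)$ and $\sigma$, one orbit at a time. Next specify which edges of $H$ on $V(P)$ were kept, and which vertices lie on antipodal edges. Closing under $\sigma$ recovers $E(P)$. The description uses $O(|V(P)|)$ bits. ∎

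### B.3 Negligible Sets of Graphs

**Lemma B.3.** Fix $\zeta>0$. Suppose each graph $G$ in a set $\mathcal F\subseteq\mathcal G$ has a connected spanning subgraph $G^-$ of total free valence at least $\zeta n$, and that $G\mapsto G^-$ is at most $C^n$-to-one. Then the pairs with $G\in\mathcal F$ have weight at most $n^{-\Omega(n)}W$.

*Proof.* Let $j=\lfloor\zeta'n\rfloor$ for a small constant $\zeta'>0$. If $G$ has at least $\zeta n/4$ edges outside $G^-$, greedily choose $j$ of them forming an induced matching in $G$. Delete them and let $U$ be their ends. Otherwise $G$ has free valence at least $\zeta n/2$, and we let $U$ be an independent set of $2j$ unsaturated vertices.

Add any perfect matching on $U$. This gives at least $j!$ graphs $G'\in\mathcal G$, each within $2j$ edits of $G$. Each $G'$ contains $G^-$, so it arises from at most $2^{\Delta n}C^n$ graphs $G$. Applying (2) with identity automorphisms, and then (1), gives

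$$\sum_{G\in\mathcal F}R(G)\le \frac{C^nL^{2j}}{j!}\,W\le n^{-\Omega(n)}W.$$

Finally, $|\mathrm{Aut}(G)|\le n\Delta^n$, as one sees by choosing images along a spanning tree. ∎

Call a vertex *$r$-irregular* if it is unsaturated or lies on a cycle of length at most $2r+1$.

**Lemma B.4.** Fix $\delta>0$ and $r$. The pairs in which $G$ has more than $\delta n$ $r$-irregular vertices, or $\sigma$ moves more than $\delta n$ vertices, have weight at most $n^{-\Omega(n)}W$.

*Proof.* We apply Lemma B.3 in four cases.

1. If at least $\delta n/2$ vertices are unsaturated, take $G^-=G$.

2. If at least $\delta n/2$ vertices lie on short cycles, choose $\Omega(n)$ vertex-disjoint short cycles and delete one edge from each. Every deleted edge joins vertices within distance $2r$ in $G^-$, so there are at most $C^n$ preimages.

3. Suppose $\sigma$ moves more than $\delta n$ vertices and has an orbit $O$ with $|O|\le n/\log n$. Apply Lemma B.2 to $P=G$, and restore fewer than $|O|$ edges to $G-J$ to make it connected. The resulting $G^-$ has free valence at least $\delta n/2-2|O|$. There are at most $C^n$ choices for $O$ and $\sigma|_O$, so (iii) bounds the preimages.

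4. Suppose every orbit of $\sigma$ is longer than $n/\log n$. Take $G^-$ to be a spanning tree. There are fewer than $\log n$ orbits. Their lengths and the neighbors of one vertex in each determine $G$ up to isomorphism, so there are $n^{O(\log n)}$ types. To recover $G$, choose a type, a spanning tree of it, and an isomorphism from that tree to $G^-$. There are at most $C^n$ choices. ∎

## C The Upper Bound in Theorem 5.1

The *pieces* of a pair $(G,\sigma)$ are the components of the subgraph formed by the edges with a moved end. The *size* of a piece is its number of moved vertices. A piece of size $s$ has at most $(\Delta+1)s$ vertices.

Suppose $\sigma$ fixes some vertex. Since $G$ is connected, each piece $P$ contains a fixed vertex and is therefore $\sigma$-invariant. Let $\sigma_P$ agree with $\sigma$ on $P$ and fix everything else. It is an automorphism of $G$, and $\sigma=\prod_P\sigma_P$. A moved vertex of $P$ has all its edges in $P$. A fixed vertex of $P$ has degree at least two in $P$, since a moved neighbor $x$ gives a second neighbor $\sigma(x)$.

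**Lemma C.1.** There is a constant $s_0>2k$ such that, for every reward of sensitivity at most $L$:

(a) the pairs with a piece of size at least $s_0$ have weight $O(n^{-m})W$;

(b) $W-W_k=O(\theta)W$.

*Proof.* By Lemma B.4, we may restrict to pairs in which $\sigma$ moves at most $\epsilon_0n/(\Delta+1)$ vertices. The set $U$ of vertices in pieces then has $|U|\le\epsilon_0n$.

We select a piece $P$ and put $\sigma'=\sigma\sigma_P^{-1}$. Every edge edited below has both ends fixed by $\sigma'$, so $\sigma'$ remains an automorphism. Let $s$ be the size of $P$ and $f$ the free valence of its moved vertices.

(a) Fix $s$ and put $j=\lfloor s/4\rfloor$. Apply Lemma B.2 to $P$, with $O$ a single fixed vertex. Delete $\min\{j,|J|\}$ edges of $J$. The graph stays connected by (i), and $V(P)$ now has free valence at least $2j$ by (ii). Make $j$ insertions at $V(P)$ avoiding $U$, and draw an arrow to the resulting pair $(G',\sigma')$.

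This uses at most $4j$ edits, and $M_{\rm out}\ge(n/2)^j$. To reverse an arrow, choose $O$, recover $(P,\sigma_P)$ by (iii), and undo the insertions. Hence $M_{\rm in}\le nC^s$. By (1) and (2), the pairs with a piece of size $s$ have weight at most $C^sn^{1-\eta\lfloor s/4\rfloor}W$. The sum over $s\ge s_0$ is $O(n^{-m})W$ for a large enough constant $s_0$.

(b) If $\sigma\notin\mathrm{Aut}_k(G)$, some piece has size $s\ge2k$. Since $\theta\ge n^{-m}$, part (a) lets us assume $s<s_0$. Let $P$ have $g$ fixed vertices and cycle rank $h$. From $2e(P)\ge\Delta s-f+2g$ and $h=e(P)-s-g+1$, we get

$$2h+f\ge(\Delta-2)s+2\ge2m+2.$$

Delete $\min\{h,m+1\}$ edges of $P$ outside a spanning tree of $P$. Now $V(P)$ has free valence at least $2m+2$. Make $m$ insertions at $V(P)$ avoiding $U$, which leaves it free valence at least two.

Let $D$ be the current number of unsaturated vertices fixed by $\sigma'$, and choose an unsaturated $u\in V(P)$. If $D>2(|V(P)|+\Delta)$, at least $D/2$ of these vertices lie outside $V(P)$ and are not adjacent to $u$. In that case join $u$ to any one of them. Otherwise do nothing. In either case this step has $\Omega(D)$ outcomes.

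The result $G'$ has $D'\le D$ unsaturated vertices fixed by $\sigma'$, and at least one of them lies in $V(P)$. Give the arrow to $(G',\sigma')$ multiplicity $1/D'$. Then $M_{\rm out}=\Omega(n^m)$.

To reverse an arrow, choose one of these $D'$ vertices as a vertex of $P$. The set $V(P)$ has bounded size and is connected in $G'$, so it has $O(1)$ possibilities. So do $P$, $\sigma_P$ and the edits. Hence $M_{\rm in}=O(1)$. We used at most $(m+1)+3m+1=4m+2$ edits, and (2) gives (b). ∎

## D The Lower Bound in Theorem 5.1

### D.1 The Motif and the Reward

Take two paths $x_1\dots x_k$ and $x_1'\dots x_k'$, whose $2k$ vertices we call the *spine*. For each $i$, add new common neighbors of $x_i$ and $x_i'$, each of degree two, until both have degree $\Delta$. The resulting connected graph $K$ has $v=2k+m+2$ vertices and $v+m$ edges. For $k=1$ it is $K_{2,\Delta}$. In any graph of $\mathcal G$ containing $K$, the *flip* that swaps every $x_i$ with $x_i'$ is an automorphism.

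A copy of $K$ in $G$ is *clean* if the vertices within distance $4k$ of its spine all have degree $\Delta$ and induce a graph whose cycles all lie in the copy.

**Lemma D.1.** Every element of $\mathrm{Aut}_k(G)$ fixes the spine of each clean copy pointwise.

*Proof.* Suppose an automorphism moving fewer than $2k$ vertices moves a spine vertex. The piece containing this vertex lies within distance $4k$ of it, because no edge of a piece has two fixed ends. That neighborhood is $K$ with trees attached. The piece has minimum degree at least two, so it lies in $K$. Its moved vertices have degree $\Delta$ in the piece, so they are on the spine.

If $x_i$ moves, its fixed neighbors off the spine force its image to be $x_i'$. Its neighbors on the path must then move too. The same holds for $x_i'$. Thus all $2k$ spine vertices move, a contradiction. ∎

Put $T=\lfloor\sqrt n\rfloor$. A *plan* $\mathcal K$ is a set of at most $T$ vertex-disjoint copies of $K$ in the complete graph on $[n]$. Let $\mathrm{cost}_G(\mathcal K)$ be the least size of a set $X\subseteq E(G)$ such that $(G-X)\cup\bigcup\mathcal K$ has maximum degree at most $\Delta$. For a small constant $\kappa\in(0,1)$, define

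$$R(G)=L^{e(G)}\max_{\mathcal K}\,\bigl(\kappa L^{4m+2}\bigr)^{|\mathcal K|}L^{-2\,\mathrm{cost}_G(\mathcal K)}.\tag{3}$$

This formula makes sense for every graph on $[n]$ and is isomorphism-invariant. Deleting an edge lowers each cost by zero or one, so it multiplies each term by $L^{-1}$ or $L$. Hence $R$ has sensitivity at most $L$. The empty plan gives $R(G)\ge L^{e(G)}$.

Choose an integer $p_0$ with $2^{p_0}\ge20\Delta$, and put $r=p_0+v+4k+2$. Then choose $\delta>0$ sufficiently small in terms of $\Delta$ and $r$. Call a pair *tame* if $\sigma$ moves at most $\delta n$ vertices, all its pieces have size less than $s_0$, and $G$ has at most $\delta n$ $r$-irregular vertices. By Lemmas B.4 and C.1(a), the other pairs have weight $o(W)$.

### D.2 Optimal Plans Have Room for Another Copy

**Lemma D.2.** If $\kappa$ is small enough, the tame pairs for which a plan of size $T$ attains the maximum in (3) have weight $o(W)$.

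*Proof.* Fix such a plan, with vertex set $A$ and minimum deletion set $X$. Let $F$ be the graph on $A$ formed by the plan edges present in $G$. By minimality, $X$ contains no edge of $F$. Let $h$ and $h_1$ be the cycle ranks of $G[A]$ and $F$. Let $q$ be the number of components of $G[A]$, and let $f$ be the free valence of $A$ in $G$.

*The reward.* Summing the degree constraints over $A$ gives

$$2\bigl((v+m)T-e(F)\bigr)-f\le\sum_{x\in A}\deg_Xx\le|X|+e(G[A])-e(F).$$

We have $e(G[A])=vT-q+h$. Since $F$ has at least $T$ components, $e(F)\le vT-T+h_1$. Substituting,

$$(2m+1)T-|X|\le p,\qquad\text{where } p=h_1+h+f-q.$$

Thus $L^{e(G)}\le R(G)\le\kappa^TL^{2p}L^{e(G)}$. This forces $p>0$, and (1) gives

$$R(G)\le\kappa^Tn^{p/2}L^{e(G)}.$$

*The arrows.* Fix $(h,h_1,f,q)$, each of which is $O(T)$. Extend a maximal spanning forest of $F$ to one of $G[A]$, and delete the other $h$ edges of $G[A]$. The graph stays connected. Make $h+\lfloor f/2\rfloor$ insertions at $A$, avoiding $A$ and all pieces, to obtain $G'$. Let $\sigma'$ be the product of the $\sigma_P$ over pieces disjoint from $A$. It fixes the ends of all edited edges, so $(G',\sigma')$ is a pair.

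Since $e(G')\ge e(G)$, we have $R(G')\ge L^{e(G)}$. We may therefore take

$$\Lambda=\kappa^Tn^{p/2},\qquad M_{\rm out}=C^{-T}n^{h+f/2-1/2}.$$

*Reversal.* Choose one root in each tree of the forest, in at most $n^q/q!$ ways. The forest lies in $G'$ and has $vT$ vertices, so exploring from the roots recovers it in at most $C^T$ ways. Undo the insertions in at most $C^T$ ways.

The $h_1$ deleted edges of $F$ join vertices at distance less than $v$ in the forest, so they have at most $C^T$ possibilities. The other $h_2=h-h_1$ deleted edges have at most

$$\frac{|A|^{2h_2}}{h_2!}\le e^{|A|}|A|^{h_2}\le C^Tn^{h_2/2}$$

possibilities. This recovers $G$. The discarded pieces have bounded size and meet $A$, so they and their automorphisms have at most $C^T$ possibilities. Hence $M_{\rm in}\le C^Tn^{q+h_2/2}/q!$.

Multiplying these estimates gives

$$\Lambda\frac{M_{\rm in}}{M_{\rm out}}\le(\kappa C)^T\sqrt n\,\frac{n^{q/2}}{q!}\le(\kappa C)^T\sqrt n\,e^{\sqrt n}.$$

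The constant $C$ does not depend on $\kappa$. For small $\kappa$, the sum over the $O(T^4)$ parameter values is $o(1)$, and (2) finishes the proof. ∎

### D.3 Adding a Copy

**Lemma D.3.** The reward (3) satisfies $W-W_k\ge c\,\theta\,(W_k-o(W))$ for a constant $c>0$.

*Proof.* Let $\mathcal A$ consist of the tame pairs with $\sigma\in\mathrm{Aut}_k(G)$ and an optimal plan $\mathcal K$ of size less than $T$. By Lemma D.2, $w(\mathcal A)=W_k-o(W)$. Let $\mathcal B$ consist of all pairs whose automorphism lies outside $\mathrm{Aut}_k$, so that $w(\mathcal B)=W-W_k$.

*The location.* Given $(G,\sigma)\in\mathcal A$, let $Z$ consist of the moved vertices, the $r$-irregular vertices and the vertices of $\mathcal K$. Call a vertex *remote* if its distance from $Z$ exceeds $2r$. Since $|Z|\le3\delta n$, all but at most $n/(20\Delta)$ vertices are remote.

Choose a remote $z$. Its ball of radius $r$ induces a tree, and all vertices of this ball have degree $\Delta$ in $G$. Take a breadth-first spanning tree $S$ of $G$ rooted at $z$. Some vertex $z'$ at depth $p_0$ has at most $n/(20\Delta)$ descendants.

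Root a spanning tree of $K$ at a vertex off the spine, and embed it downward in $S$ starting at $z'$. This is possible because every vertex involved has $\Delta-1\ge2$ children.

*The edits.* Add the $m+1$ missing edges of $K$. For each of their $2m+2$ ends, counted with repetition, delete an edge from that end to a child outside the copy. There are enough such children, because $z'$ has degree two in $K$ and every other vertex has degree at most $\Delta$ in $K$. Call these children $b_1,\dots,b_{2m+2}$.

Next choose $m+1$ disjoint edges $a_1a_2,\dots,a_{2m+1}a_{2m+2}$ of $G$ outside $S$. Require their ends to be remote, outside the ball, and not descendants of $z'$. At least $0.4n$ edges of $G$ lie outside $S$, so each choice has at least $n/4$ options. Delete these edges and add all the edges $a_ib_i$.

The result $G'$ is simple and has the same degrees as $G$. It is connected, because each detached subtree of $S$ is reattached to the part containing $z$. The new copy of $K$ is clean by the choice of $r$. Every edited edge has both ends at distance more than $r$ from $Z$ in $G$.

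*The arrows.* Let $\tau$ be the flip of the new copy. Then $\sigma\tau\in\mathrm{Aut}(G')$, and it moves the new spine. By Lemma D.1, $(G',\sigma\tau)\in\mathcal B$. We draw an arrow to this pair for each choice of $z$ and of the $m+1$ edges, so $M_{\rm out}=\Omega(n^{m+2})$.

A minimum deletion set for $\mathcal K$ uses only edges meeting its vertices, and these edges are unchanged. The same set therefore works in $G'$ for the plan consisting of $\mathcal K$ and the new copy. Hence $R(G')\ge\kappa L^{4m+2}R(G)$.

*Reversal.* Consider a clean copy in $G'$ whose whole spine is moved by $\sigma\tau$. If this spine were disjoint from the new spine, it would be moved by $\sigma$. Its neighborhood of radius $4k$ would then be unedited, so the copy would be clean in $G$, contrary to Lemma D.1.

All such copies thus meet the new one, and $(G',\sigma\tau)$ leaves only $O(1)$ candidates for it. The list of edges $a_ib_i$ has at most $(\Delta n)^{2m+2}$ possibilities. The remaining edits, $z$ and $\sigma$ then have $O(1)$ possibilities. So $M_{\rm in}=O(n^{2m+2})$, and (2) gives $w(\mathcal A)=O(1/\theta)\,w(\mathcal B)$. ∎

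### D.4 Proof of Theorem 5.1

For $\theta\le1$, the upper bound follows from Lemmas 4.3(a) and C.1(b). For $\theta>1$ it is trivial.

Choose a constant $\theta_0\in(0,1)$ so small that Lemma C.1(b) gives $\rho\ge2/3$ whenever $\theta\le\theta_0$. In this range, Lemma D.3 gives $1-\rho=\Omega(\theta)$ for the reward (3). Lemma 4.3(a) then gives $B_k=\Omega(\theta)$. For $\theta>\theta_0$, use the monotonicity of $B_k$ in $L$ and decrease $L$ until $\theta=\theta_0$.

Finally, let $\theta\to\infty$. Decrease $L$ if necessary so that $\theta\le n^{1/4}$, keeping $\theta\to\infty$. Lemma D.3 gives $\rho\le O(1/\theta)+o(1)\to0$ for the reward (3). Lemma C.1(b) with $L=1$ gives $\rho\to1$ for the constant reward. Lemma 4.3(b) completes the proof. ∎

## E Proof of Theorem 5.2

Put $y=1+1/L$ and $N=\binom n2$, so that $y^n=n^2e^\xi$. Part (a) adapts the classical count of orbits on vertex pairs (see Wright, 1971). Part (b) uses the dominance of highly symmetric graphs, which also drives the transition of Evnin and Krioukov (2024).

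(a) Extend $R$ to all graphs on $[n]$ by the usual Lipschitz extension $G\mapsto\max_{H\in\mathcal G}R(H)L^{-d(G,H)}$. Normalize it to a probability distribution $\mu$.

Suppose the graphs in a set $\mathcal F$ are determined by their edges outside a fixed set $Q$ of vertex pairs. Editing $G\in\mathcal F$ in all ways inside $Q$ gives a set of mass at least $y^{|Q|}\mu(G)$. These sets are disjoint, so $\mu(\mathcal F)\le y^{-|Q|}$. Applying this to empty cuts gives

$$1-\mu(\mathcal G)\le\sum_{1\le s\le n/2}n^sy^{-sn/2}\le\sum_{s\ge1}e^{-\xi s/2}=o(1).$$

Let a permutation $\sigma\ne\mathrm{id}$ move $s$ vertices in $a$ cycles, and put $t=s-a\ge a$. Let $Q$ contain all but one pair from each orbit of $\sigma$ on vertex pairs. Each moved vertex has at most one antipodal partner. Counting as in Lemma B.2, and ignoring antipodal pairs, gives

$$|Q|\ge(n-s)t+(s-2)t/2=t(n-s/2-1).$$

There are at most $(2n)^s/a!$ such permutations. For large $n$, their total contribution to $\mathbb E_\mu|\mathrm{Aut}|$ is therefore at most

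$$\frac{(2n)^s}{a!}\,y^{-t(n-s/2-1)}\le\bigl(Ce^{-\xi/4}\bigr)^t\,\frac{n^{a-t(1-s/n)}}{a!}\le\bigl(Ce^{-\xi/4}\bigr)^t\,\frac{n^{as/n}}{a!}.$$

For $2\le s\le n$ and $n\ge4$ we have $n^{s/n}\le s$. The last fraction is thus at most $s^a/a!\le e^{2t}$. Summing over $1\le a\le t$ gives $\mathbb E_\mu|\mathrm{Aut}|=1+o(1)$, uniformly in $R$. Hence $W/W_1\le\mathbb E_\mu|\mathrm{Aut}|/\mu(\mathcal G)\to1$, and Lemma 4.3(a) applies.

(b) Let $R_1(G)=\sum_SL^{-d(G,S)}$, where $S$ ranges over the $n$ spanning stars. This reward has sensitivity at most $L$. It satisfies $W_1\le ny^N$, while the stars alone give $W\ge n!$. Since $(n-1)!\ge(n/e)^{n-1}$,

$$\rho(R_1)\le\frac{y^N}{(n-1)!}\le e^{(n-1)(1+\xi/2)}\to0.$$

By the proof of (a), the constant reward has $\rho\to1$. Lemma 4.3(b) gives $B_1(n,L)\to1$. ∎
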